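\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\lwce}{\mathrm{lwce}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}}

\begin{document}

\title*{S-Procedure Relaxation:\\ the Exact Gap for Chebyshev Centers in Real Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{In optimal recovery, the best estimate compatible with a model assumption and with
inaccurate data is a Chebyshev center. When the model and the errors are described by
hyperellipsoids, a semidefinite program of Beck and Eldar overestimates the Chebyshev radius.
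The program is exact over the complex field, and Foucart and Liao showed that it is exact over
the real field for constraints given by orthogonal projectors. We determine the largest
overestimation factor over all data, for arbitrary constraint operators, an arbitrary linear
quantity of interest, and a real Hilbert space of any dimension. This factor is a ratio of
generalized eigenvalues. It yields a necessary and sufficient condition for exactness that
contains both earlier results. For approximability models, it also yields a sharp bound in terms
of the condition number of the observation map. We finally obtain an analogous formula for any
number of ellipsoids.}

\section{Background on Optimal Recovery}

Optimal recovery \cite{MicRiv} asks how well an unknown object can be estimated in the worst case,
given what is assumed about it and what has been measured. Here the object is an element $f$ of a
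real Hilbert space $H$, possibly infinite-dimensional. The target is $Qf$, where the quantity of
interest $Q$ maps $H$ into a real Hilbert space $Z$. Two things are known:
\begin{itemize}
\item a model assumption $\|Rf\|\le\eps$, where $R$ is Hilbert-space-valued;
\item a vector $y\in\bR^m$ with $\|y-\La f\|\le\eta$, where $\La:H\to\bR^m$ is the observation map.
\end{itemize}
If $R$ is an orthogonal projector, the model says that $f$ is $\eps$-close to $\ker(R)$, and it is
called an approximability model. An error bound $\|S(y-\La f)\|\le\eta$ is covered by replacing
$(\La,y)$ with $(S\La,Sy)$.

Throughout, $Q,R,\La$ are nonzero bounded linear maps and $R^*R+\La^*\La$ is invertible.
If $\dim(H)<\infty$, or if $R$ is an orthogonal projector, invertibility just means that
$\ker(R)\cap\ker(\La)=\{0\}$. The consistent elements form the set
$$
\cC=\{f\in H:\ \|Rf\|\le\eps,\ \|y-\La f\|\le\eta\}.
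$$
We call the data $(y,\eps,\eta)$ \emph{admissible} if some $f$ satisfies both inequalities
strictly. The local worst-case error of an estimate $z\in Z$ and its least value are
$$
\lwce(z)=\sup_{f\in\cC}\|Qf-z\|,\qquad \rad=\inf_{z\in Z}\lwce(z).
$$
The number $\rad$ is the Chebyshev radius of $Q(\cC)$, and it is positive for admissible data.
It is attained at a unique point $z_\sharp$, the Chebyshev center \cite{Gar}.

\section{Our Contribution: the Gap of the Semidefinite Recipe}

Beck and Eldar \cite{BecEld} for $Q=\Id$, and then Foucart and Liao \cite{FouLiaS} for general $Q$,
used the S-procedure to bound $\rad^2$ from above by
\begin{align}
\label{SDP}
\gamma:=\min_{c,d\ge0,\ t\in\bR}\ c\eps^2+d\eta^2-d\|y\|^2+t
\quad\mbox{s.to}\quad & cR^*R+d\La^*\La\succeq Q^*Q\\
\nonumber
\mbox{and}\quad &
\begin{bmatrix} cR^*R+d\La^*\La & d\La^*y\\ d\,y^*\La & t\end{bmatrix}\succeq0 .
\end{align}
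The associated \emph{relaxed center} is $\wt z=Q\wt f$, where $\wt f$ minimizes
$\wt c\,\|Rf\|^2+\wt d\,\|y-\La f\|^2$ and $\wt c,\wt d$ are optimal in \eqref{SDP}.
The main theorem of \cite{FouLiaS} asserts that $\gamma=\rad^2$ and $\wt z=z_\sharp$ when
$\dim(H)<\infty$, $Q=\Id$, $R$ is an orthogonal projector, and $\La\La^*=\Id$.

We remove all four hypotheses and compute exactly what is lost. For $\tau\in(0,1)$, let
$\|h\|_\tau^2=(1-\tau)\|Rh\|^2+\tau\|\La h\|^2$. For an integer $j\ge1$ and a subspace
$E\subseteq H$, define
\begin{equation}
\label{Eig}
\la_j(\tau)=\sup_{\dim(F)=j}\ \min_{h\in F\setminus\{0\}}\frac{\|Qh\|^2}{\|h\|_\tau^2},
\qquad
\la_E(\tau)=\sup_{h\in E\setminus\{0\}}\frac{\|Qh\|^2}{\|h\|_\tau^2},
\end{equation}
where an empty supremum is zero. In finite dimension, $\la_1(\tau)\ge\la_2(\tau)\ge\cdots$ are the
eigenvalues of $Q^*Q$ relative to $(1-\tau)R^*R+\tau\La^*\La$.

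\begin{theorem}
\label{ThmMain}
Let $U=\ker(R)+\ker(\La)$ and
$$
\Gamma:=\sup_{0<\tau<1}\ \frac{\la_1(\tau)}{\max\{\la_2(\tau),\la_U(\tau)\}}\ \in[1,\infty].
$$
\begin{enumerate}
\item[(a)] The supremum of $\gamma/\rad^2$ over all admissible data equals $\Gamma$.
\item[(b)] For all admissible data, $\lwce(\wt z)\le\sqrt{\Gamma}\,\rad$ and
$\|\wt z-z_\sharp\|\le\sqrt{\Gamma-1}\,\rad$.
\item[(c)] If $\dim(H)<\infty$, $Q$ is injective, and $\Gamma>1$, then $\wt z\ne z_\sharp$ for some
admissible data.
\end{enumerate}
\end{theorem}

In finite dimension, the value of \eqref{SDP} is therefore exact for all admissible data
\emph{if and only if, for every $\tau$, the largest eigenvalue is multiple or has an eigenvector in
$\ker(R)+\ker(\La)$.} The two alternatives account for the two known cases.

For complex-linear maps viewed as real ones, the quotient in \eqref{Eig} is constant on the real
plane spanned by $h$ and $ih$. Hence $\la_2=\la_1$, which gives the exactness result of
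\cite{BecEld}.

For the projector case, let $P,P'$ be orthogonal projectors, let $U=\ker(P)+\ker(P')$, and let
$M=cP+dP'$ be invertible, with $c,d>0$. On $U^\perp$, the operator $M$ acts as $(c+d)\Id$, while
$M\preceq(c+d)\Id$ everywhere. So the quotient $\|h\|^2/\ip{Mh}{h}$ satisfies
\begin{equation}
\label{Proj}
\la_U=\la_1\ \mbox{ if }U\ne\{0\},\qquad
\la_2=\la_1\ \mbox{ if }U=\{0\}\mbox{ and }\dim(H)\ge2 .
\end{equation}
This gives the theorem of \cite{FouLiaS}.\footnote{Consistent data that are not admissible are
trivial when $\La$ is onto and $\eps,\eta>0$. By separation, some $c,d>0$ satisfy
$c(\|Rf\|^2-\eps^2)+d(\|y-\La f\|^2-\eta^2)\ge0$ on $H$, so that $\gamma=0$ and $\cC$ is a point.}
It also shows that the case $\dim(H)=1$ has to be excluded from that theorem: for $H=\bR$,
$Q=R=\La=1$, and $y=\eps=\eta=1$, one finds $\rad^2=1/4$ and $\gamma=3/4$.

The third open question of \cite{FouLiaS} suggests that $\wt z$ might remain the Chebyshev center
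when $Q\ne\Id$. This is false under the other hypotheses of that article as soon as $U\ne H$.
Indeed, take a unit vector $w\perp U$ and $Q^*Q=\Id+t\,ww^*$. For large $t$, the eigenvalue
$\la_1(1/2)=1+t$ is simple with eigenvector $w\notin U$, so (c) applies.

Our second result deals with nonorthonormal observations. For a nonzero operator $T$ with closed
range, let $\kappa(T)=\|T\|/\inf\{\|Th\|:h\perp\ker(T),\|h\|=1\}$.

\begin{theorem}
\label{ThmCond}
If $Q=\Id$, $R$ is an orthogonal projector, and $\ker(\La)\ne\{0\}$, then, with
$\kappa=\kappa(\La)$,
\begin{equation}
\label{Sharp}
\Gamma\le\frac{1+\sqrt{1+(\kappa-1/\kappa)^2}}{2}.
\end{equation}
For every $\kappa\ge1$, equality holds for some $R,\La$ on $H=\bR^3$. For general $R$ and $\La$,
if $Q$ is bounded below and $\dim(H)\ge2$, then
$\Gamma\le\kappa(Q)^2\max\{\kappa(R),\kappa(\La)\}^2$.
\end{theorem}

The loss in \eqref{Sharp} is of second order in $\kappa-1$. Whatever the data and the approximation
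space, $\gamma^{1/2}$ and $\lwce(\wt z)$ exceed $\rad$ by less than $0.5\%$ if $\kappa\le1.1$, and
by less than $19\%$ if $\kappa\le2$.

Our third result allows $K\ge2$ constraints. Given bounded Hilbert-space-valued maps
$R_1,\dots,R_K$ with $\sum_kR_k^*R_k$ invertible, set
$$
q_k(f)=\|R_kf-y_k\|^2-\eps_k^2,\qquad \cC=\{f\in H:\ q_k(f)\le0\mbox{ for all }k\}.
$$
The data $(y_k,\eps_k)_k$ are admissible if all the $q_k$ are negative at a common point.
For $a\in\bR^K_+$, let $A_a=\sum_ka_kR_k^*R_k$, $q_a=\sum_ka_kq_k$, and $s(a)=-\inf_fq_a(f)$.
The S-procedure bound is
\begin{equation}
\label{SDPK}
\gamma=\min\{s(a):\ a\in\bR^K_+,\ A_a\succeq Q^*Q\}.
\end{equation}
This reduces to \eqref{SDP} for $(R_1,y_1,\eps_1)=(R,0,\eps)$ and $(R_2,y_2,\eps_2)=(\La,y,\eta)$,
because the block constraint in \eqref{SDP} says that the objective is at least $s(c,d)$.
Let $\Sigma$ be the set of all $a$ with positive entries summing to one. For $a\in\Sigma$, define
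$\la_j(a)$ and $\la_E(a)$ as in \eqref{Eig} from the norm $\|h\|_a^2=\ip{A_ah}{h}$.
When $K=2$, we identify $\tau$ with $a=(1-\tau,\tau)$.

\begin{theorem}
\label{ThmK}
For all admissible data,
\begin{equation}
\label{Sandwich}
\inf_{a\in\Sigma}s(a)\la_K(a)\ \le\ \rad^2\ \le\ \gamma=\inf_{a\in\Sigma}s(a)\la_1(a).
\end{equation}
If $\ran(Q^*)\subseteq\ran(R_k^*)$ for all $k$, in particular if every $R_k$ is bounded below, then
the supremum of $\gamma/\rad^2$ over all admissible data equals
$\sup_{a\in\Sigma}\la_1(a)/\la_K(a)$.
\end{theorem}

Geometrically, $s(a)\la_j(a)$ is the squared $j$th semiaxis of the ellipsoid $Q(\{q_a\le0\})$,
which encloses $Q(\cC)$. The Chebyshev radius thus lies between the least $K$th semiaxis and the
least first semiaxis of these ellipsoids.

We now place these statements among other earlier works. Foucart and Hengartner
\cite[Theorem~5]{FouHen} gave an orthogonality condition for the semidefinite bound to equal the
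squared radius on a given instance. The underlying idea of testing with two points $f\pm h$, where
$h$ is orthogonal to the constraint gradients at $f$, appears in \cite[Lemma~5]{FouLia}, and we use
it too. Theorem~\ref{ThmMain} instead characterizes the operators for which all instances are
exact, and it measures the gap for the other operators. Approximation bounds for the relaxation
were studied in \cite{XYW} for balls and in \cite{CXGY} for two ellipsoids, where the latter problem
is also solved in polynomial time by other means. For $Q=\Id$, the relaxed center lies in $\cC$
\cite{EBT}, so its error is at most $2\,\rad$. The first bound in (b) improves on this when
$\Gamma<4$.

The principle that eigenvalue multiplicity favors exactness is well established. See
\cite{BecEld2,AiZha} for quadratic programs with two constraints, \cite{Mat} for a spectral
approach, and \cite{Agr} for topological methods. The Chebyshev relaxation is exact for
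$K\le\dim(H)$ balls \cite{Bec}, and the S-procedure is exact when all the quadratic forms consist of
at least $K$ identical diagonal blocks \cite{BecQMP,WanKil}. In both situations $\la_K=\la_1$ on
$\Sigma$. Theorem~\ref{ThmK} requires no block structure, includes a converse, and gives the gap
when $\la_K<\la_1$.

\section{Two Facts About the Overestimate}

We work with $K$ constraints and admissible data. Fix $f^\circ\in H$ and $\theta>0$ with
$q_k(f^\circ)\le-\theta$ for all $k$. The function $s$ is a supremum of linear functions and obeys
$\theta\sum_ka_k\le s(a)\le\sum_ka_k\eps_k^2$. It is thus sublinear and lower semicontinuous, and
the minimum in \eqref{SDPK} is attained. For $a\in\Sigma$, the minimizer
$f_a=A_a^{-1}\sum_ka_kR_k^*y_k$ of $q_a$ and the value $s(a)$ depend smoothly on $a$, and
\begin{equation}
\label{Square}
q_a(f_a+h)=\|h\|_a^2-s(a).
\end{equation}
The first lemma recalls the overestimate of \cite{BecEld,FouLiaS} in a form suited to us.

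\begin{lemma}
\label{LemUp}
One has $\rad^2\le\gamma=\inf_{a\in\Sigma}s(a)\la_1(a)$. If $\wt a$ is optimal in \eqref{SDPK} and
$\wt f$ minimizes $q_{\wt a}$, then $\lwce(Q\wt f)^2\le\gamma$. Moreover, with
$\cC_\delta=\{f:q_k(f)\le\delta\mbox{ for all }k\}$, the Chebyshev radius of $Q(\cC_\delta)$ tends
to $\rad$ as $\delta\to0^+$.
\end{lemma}

\begin{proof}
For $a\in\Sigma$, the vector $ta$ is feasible in \eqref{SDPK} exactly when $t\ge\la_1(a)$. Adding
$\delta(1,\dots,1)$ to a feasible vector keeps it feasible and increases $s$ by at most
$\delta s(1,\dots,1)$. This proves the formula for $\gamma$. If $a$ is feasible and $\hat f$
minimizes $q_a$, then every $f\in\cC$ satisfies
$$
\|Q(f-\hat f)\|^2\le\ip{A_a(f-\hat f)}{f-\hat f}=q_a(f)+s(a)\le s(a).
$$
This proves both upper bounds. Finally, convexity of the $q_k$ gives
$\cC\subseteq\cC_\delta\subseteq f^\circ+(1+\delta/\theta)(\cC-f^\circ)$.
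\end{proof}

The second lemma produces bad data. It flattens $\cC$ in directions that the relaxation fails to
detect.

\begin{lemma}
\label{LemThin}
Let $\bar a\in\Sigma$, let $g_1,\dots,g_K\in H$ satisfy $\sum_k\bar a_kg_k=0$, and let $T$ be their
span. Suppose that, for each $L>0$, there are data and a point $f^L$ such that
$$
q_k(f^L+h)=\|R_kh\|^2+2L\ip{g_k}{h}-1\qquad\mbox{for all $h$ and $k$}.
$$
If $\dim(T)=K-1$, or if $\la_{T^\perp}(\bar a)=0$, then
$\liminf_{L\to\infty}\gamma/\rad^2\ge\la_1(\bar a)/\la_{T^\perp}(\bar a)$.
\end{lemma}

\begin{proof}
These data are admissible. If $f^L+h\in\cC$, then $\|h\|_{\bar a}\le1$ and $\ip{g_k}{h}\le1/(2L)$
for all $k$. Since $\sum_k\bar a_kg_k=0$, it follows that $|\ip{g_k}{h}|=O(1/L)$ for all $k$. So $h$
is within $O(1/L)$ of $T^\perp$, uniformly, and $\limsup\rad^2\le\la_{T^\perp}(\bar a)$.

Next, let $g_a=\sum_ka_kg_k$ and $\beta=\max_k\|R_k\|^2$. For $a\in\Sigma$,
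$$
s(a)=1+L^2\ip{A_a^{-1}g_a}{g_a}\ge1+L^2\|g_a\|^2/\beta,\qquad \la_1(a)\ge\|Q\|^2/\beta .
$$
Hence $\gamma\ge\|Q\|^2/\beta$, which settles the case $\la_{T^\perp}(\bar a)=0$. If $\dim(T)=K-1$,
then $\bar a$ is the only zero of $a\mapsto g_a$ in the closure of $\Sigma$. Thus
$s(a)\la_1(a)\to\infty$ uniformly outside any neighborhood of $\bar a$. As $s\ge1$ and
$\la_1(a)=\|QA_a^{-1}Q^*\|$ is continuous, we get $\liminf\gamma\ge\la_1(\bar a)$.
\end{proof}

\section{Gap of the S-Procedure: Proof of Theorem \ref{ThmMain}}

The operator $R^*R$ is a finite-rank perturbation of an invertible one, so it has a
finite-dimensional kernel and a closed range. Consequently $\wt f$ exists, $U$ is closed, and
$U^\perp=\ran(R^*R)\cap\ran(\La^*)$. Write $\la_*=\max\{\la_2,\la_U\}$. We need three facts:
\begin{enumerate}
\item[(i)] for admissible data, $\rad^2\ge\inf_{0<\tau<1}s(\tau)\la_*(\tau)$;
\item[(ii)] if $\la_*(\tau)<\nu<\la_1(\tau)$, then some nonzero $g\in U^\perp$ satisfies
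$\la_{g^\perp}(\tau)\le\nu$;
\item[(iii)] for $\tau\in[0,1]$ and $g\in U^\perp$, there are admissible data for which, after a
translation of the variable,
\begin{equation}
\label{Data}
q_1(x)=\|Rx\|^2+2\tau\ip{g}{x}-1,\qquad q_2(x)=\|\La x\|^2-2(1-\tau)\ip{g}{x}-1 .
\end{equation}
\end{enumerate}

These facts imply (a) and (b). Lemma~\ref{LemUp} and (i) give $1\le\gamma/\rad^2\le\Gamma$.
Conversely, take $\tau,\nu,g$ as in (ii) and apply (iii) to $Lg$. By Lemma~\ref{LemThin}, the
supremum of $\gamma/\rad^2$ is at least $\la_1(\tau)/\nu$. Letting $\nu$ decrease to $\la_*(\tau)$
proves (a). Since $z\mapsto\lwce(z)^2-\|z\|^2$ is convex and $z_\sharp$ minimizes $\lwce$, we also
have
$$
\rad^2+\|\wt z-z_\sharp\|^2\le\lwce(\wt z)^2\le\gamma\le\Gamma\,\rad^2,
$$
which proves (b).

\step{Justification of (i).}
Let $\rho>0$ satisfy $\rho^2<\inf_\tau s(\tau)\la_*(\tau)$. We must show that $\rad\ge\rho$.
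Set $g_\tau=R^*Rf_\tau-\La^*(\La f_\tau-y)$. The normal equation for $f_\tau$ gives
\begin{equation}
\label{Grad}
R^*Rf_\tau=\tau g_\tau,\qquad \La^*(\La f_\tau-y)=-(1-\tau)g_\tau ,
\end{equation}
so $g_\tau\perp U$. If $g_\tau=0$ for one $\tau$, then $f_\tau$ solves the normal equation for
every parameter, and $g_\tau=0$ for all $\tau$. In every case, the orthogonal projector $\Pi_\tau$
onto $g_\tau^\perp$ is therefore continuous in $\tau\in(0,1)$. The space $g_\tau^\perp$ contains $U$
and meets each two-dimensional subspace nontrivially. Hence $\la_{g_\tau^\perp}(\tau)\ge\la_*(\tau)$,
and the set
$$
\cN_\tau=\{h\perp g_\tau:\ \|h\|_\tau^2=s(\tau),\ \|Qh\|>\rho\}
$$
is nonempty. By \eqref{Grad} and \eqref{Square}, every $h\in\cN_\tau$ satisfies
\begin{equation}
\label{Sym}
q_k(f_\tau+h)=q_k(f_\tau-h)\quad(k=1,2),\qquad
(1-\tau)q_1(f_\tau+h)+\tau q_2(f_\tau+h)=0 .
\end{equation}
If $q_1(f_\tau+h)=0$ for some $\tau$ and some $h\in\cN_\tau$, then $f_\tau\pm h\in\cC$ and
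$\rad\ge\|Qh\|>\rho$. So assume that this never happens. We claim that the sign of
$q_1(f_\tau+h)$ depends neither on $h\in\cN_\tau$ nor on $\tau$.

Fix $\tau$ and $h_0,h_1\in\cN_\tau$. The form $s(\tau)\|Qh\|^2-\rho^2\|h\|_\tau^2$ is positive at
$h_0$ and $h_1$. By \eqref{Sym}, we may replace $h_1$ with $-h_1$, and thereby assume that the
associated bilinear form is nonnegative at $(h_0,h_1)$. The form is then positive on the segment
$[h_0,h_1]$. After normalization, this segment is a path in $\cN_\tau$, so the signs at $h_0$ and
$h_1$ agree. Next, for $h\in\cN_\tau$, the vector
$s(\tau')^{1/2}\,\Pi_{\tau'}h/\|\Pi_{\tau'}h\|_{\tau'}$ tends to $h$ as $\tau'\to\tau$, and it
belongs to $\cN_{\tau'}$ for $\tau'$ near $\tau$. The sign is thus locally constant on $(0,1)$,
which proves the claim.

If the sign is positive, then \eqref{Sym} and $q_2\ge-\eta^2$ give $q_2(f_\tau\pm h)<0$ and
$q_1(f_\tau\pm h)\le\tau\eta^2/(1-\tau)$. For any $\delta>0$, we therefore have
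$f_\tau\pm h\in\cC_\delta$ when $\tau$ is close to $0$. If the sign is negative, the same holds when
$\tau$ is close to $1$. So $Q(\cC_\delta)$ has Chebyshev radius at least $\rho$ for all $\delta>0$,
and Lemma~\ref{LemUp} yields $\rad\ge\rho$.

\step{Justification of (ii).}
Let $N=\nu A_\tau-Q^*Q$. Since $\nu<\la_1(\tau)$, some $h_0$ has $\ip{Nh_0}{h_0}<0$. Since
$\nu>\la_U(\tau)$, the form of $N$ is coercive on the closed subspace $U$. Hence there is $u\in U$
such that $e=h_0+u$ satisfies $Ne\perp U$, and then
$\ip{Ne}{e}=\ip{Nh_0}{h_0}-\ip{Nu}{u}<0$. Take $g=Ne\ne0$. If some $h\perp g$ had $\ip{Nh}{h}<0$,
then $N$ would be negative definite on the two-dimensional span of $e$ and $h$. This contradicts
$\nu>\la_2(\tau)$.

\step{Justification of (iii).}
Choose $f^0\in H$ and $e\in\bR^m$ with $R^*Rf^0=\tau g$ and $\La^*e=(1-\tau)g$. Set $y=\La f^0+e$,
$\eps^2=1+\|Rf^0\|^2$, $\eta^2=1+\|e\|^2$, and use the variable $x=f-f^0$.

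\step{Justification of (c).}
Pick $\tau_*$ with $\la_1(\tau_*)>\la_*(\tau_*)$. The largest eigenvalue is simple, and its
eigenvector $h$, normalized by $\|Qh\|=1$, is not in $U$. In particular $Rh\ne0$ and $\La h\ne0$.
Multiplying each constraint by a positive constant changes neither $\cC$ nor $\wt z$, and it only
reparametrizes the norms $\|\cdot\|_\tau$ up to scale. So we may assume that $\|Rh\|=\|\La h\|=1$.
With $N_\tau=A_\tau-Q^*Q$, we then have $N_{\tau_*}\succeq0$ and $\ker(N_{\tau_*})=\bR h$.

Consider the data \eqref{Data} for any $\tau\in[0,1]$ with $N_\tau\succeq0$. The pair
$(1-\tau,\tau)$ is feasible in \eqref{SDPK} with value $1$. Every feasible $(c,d)$ has $c+d\ge1$, by
testing on $h$, and $s(c,d)\ge-(cq_1+dq_2)(0)=c+d$. So an optimal pair achieves equality, which
means that $0$ minimizes $\wt cq_1+\wt dq_2$. The minimizer is unique because $Q$ is injective, and
thus $\wt z=0$. It suffices to choose $\tau$, $g$, and $w\in Z$ so that $\ip{w}{Qx}>0$ for all
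maximizers $x$ of $\|Qx\|$ over $\cC$. Indeed, compactness then gives $\lwce(\delta w)<\lwce(0)$ for
small $\delta>0$. Let $v=\La^*\La h-R^*Rh$, and note that $\ip{v}{h}=0$.

\emph{Case $v\ne0$.} The vectors $R^*Rh$ and $\La^*\La h$ are then linearly independent, since both
have inner product $1$ with $h$. Choose $g_0\in U^\perp$ with $\ip{g_0}{h}=1$, and take
$\tau=\tau_*$ and $g=tg_0$ with $t\to0^+$. On $\cC$, the right-hand side of
$$
1-\|Qx\|^2=\ip{N_{\tau_*}x}{x}-(1-\tau_*)q_1(x)-\tau_*q_2(x)
$$
is a sum of three nonnegative terms. The implicit function theorem provides a common zero
$h+O(t)$ of $q_1$ and $q_2$, at which this sum is $O(t^2)$. So each term is $O(t^2)$ at every
maximizer $x$, uniformly. It follows that $x=\pm h+\xi$ with $\xi=O(t)$, and
$$
O(t^2)=q_2(x)-q_1(x)=\pm2\,(\ip{v}{\xi}-t)+O(t^2).
$$
Hence $\ip{v}{x}=t+O(t^2)>0$ for small $t$. As $Q$ is injective, we can take $w$ with $Q^*w=v$.

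\emph{Case $v=0$.} Now $g:=R^*Rh=\La^*\La h=Q^*Qh$ belongs to $U^\perp$, $\ip{g}{h}=1$, and
$N_\tau h=0$ for all $\tau$. Take the least $\tau\in[0,1]$ with $N_\tau\succeq0$. Since $N_{\tau_*}$
is positive definite on $g^\perp$, we have $\tau<\tau_*$. Every $x\in\cC$ satisfies
$\|Qx\|^2\le\ip{A_\tau x}{x}\le1$.

The value $1$ is attained. If $\tau=0$, take $x=h$. If $\tau>0$, minimality gives $\xi\perp g$ with
$N_\tau\xi=0$ and $\|Q\xi\|=1$. On the arc $x=\cos(\phi)h+\sin(\phi)\xi$, we have $\|Qx\|=1$ and
$(1-\tau)q_1(x)+\tau q_2(x)=0$. The function $q_2-q_1$ equals $-2$ at $h$ and
$\ip{N_{\tau_*}\xi}{\xi}/(\tau_*-\tau)>0$ at $\xi$. So $q_1=q_2=0$ somewhere on the arc.

Finally, if $x\in\cC$ and $\|Qx\|=1$, then the inequality $(1-\tau_*)q_1(x)+\tau_*q_2(x)\le0$ reads
$\ip{N_{\tau_*}x}{x}\le2(\tau_*-\tau)\ip{g}{x}$. If $\ip{g}{x}\le0$, this forces
$x\in\bR h\cap g^\perp=\{0\}$, which is absurd. Thus $\ip{g}{x}>0$, and $w=Qh$ works.
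Theorem~\ref{ThmMain} is proved.

\section{Nonorthonormal Observations: Proof of Theorem \ref{ThmCond}}

Write $P$ for the projector $R$, and let $r\ge1$ be the right-hand side of \eqref{Sharp}. It
satisfies $r^2-r+1=(\kappa+1/\kappa)^2/4$.

\step{The inequality \eqref{Sharp}.}
Fix $\tau$ and set $B=\frac{\tau}{1-\tau}\La^*\La$ and $M=P+B$. Let $\mu>0$ and $\mu_U$ be the
infima of $\ip{Mh}{h}$ over the unit vectors of $H$ and of $U$. Then
$\la_1(\tau)/\la_U(\tau)=\mu_U/\mu$, and $\mu_U\le1$ because $\ker(\La)\ne\{0\}$. Let $\sigma$ and
$\alpha$ be the sum and the product of the smallest and largest nonzero eigenvalues of $B$, so that
$\sigma^2=4\alpha(r^2-r+1)$.

Suppose, for a contradiction, that $\mu':=r\mu<\mu_U$. Then $\nu:=1-\mu$ and $\nu':=1-\mu'$ are
positive. As $M-\Id$ has finite rank, $\mu$ is an eigenvalue of $M$. If $h$ is an eigenvector, then
$v:=h-Ph\in\ker(P)$ equals $(B+\nu\Id)h$ and is nonzero. Normalize so that $\|v\|=1$. Then
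$\ip{v}{h}=1$, and therefore
\begin{equation}
\label{Sec}
\ip{B(B+\nu\Id)^{-1}v}{v}=1-\nu=\mu .
\end{equation}
Decompose $v=v'+v''$ with $v'\in\ran(B)$ and $v''\in\ker(\La)$. Both parts belong to $U$. Put
$p=\|v'\|^2\in(0,1]$ and $b=\ip{Bv}{v}/p$. Between the extreme nonzero eigenvalues of $B$, the
concave function $t\mapsto t/(t+\nu)$ lies above its chord
$t\mapsto(\alpha+\nu t)/(\alpha+\nu\sigma+\nu^2)$. So \eqref{Sec} gives
\begin{equation}
\label{Chord}
\frac{pb}{\mu}\le b\,\frac{\alpha+\nu\sigma+\nu^2}{\alpha+\nu b}
=b+\nu+\nu\,\frac{\sigma b-b^2-\alpha}{\alpha+\nu b}.
\end{equation}

We now test $M$ on $x=v'/(b+\nu')+v''/\nu'\in U$. Both $\ip{v}{x}$ and $\ip{(B+\nu'\Id)x}{x}$ equal
$\omega:=p/(b+\nu')+(1-p)/\nu'$. Since $\|Px\|^2\le\|x\|^2-\ip{v}{x}^2$, we obtain
$$
0<\ip{Mx}{x}-\mu'\|x\|^2\le\omega-\omega^2 .
$$
Thus $\omega<1$, which rearranges to $pb>\mu'(b+\nu')$. In particular $b>\mu'$, because $p\le1$.
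Setting $D=b+\nu-\mu'$, we also get
$$
\frac{pb}{\mu}>r(b+\nu')=b+\nu+(r-1)D .
$$
Comparison with \eqref{Chord} yields $\sigma b>b^2+\alpha+(r-1)D\,(\alpha/\nu+b)$. From $b>\mu'$, we
have $D>\nu$ and $D-b(r-1)/r=b/r+\nu-\mu'>\nu'>0$. Hence
$$
\sigma b>r\alpha+\frac{r^2-r+1}{r}\,b^2\ge2b\sqrt{\alpha(r^2-r+1)}=\sigma b ,
$$
a contradiction. So $\la_1(\tau)\le r\la_U(\tau)$ for every $\tau$.

\step{The case of equality.}
Put $\alpha=(r^2-r+1)/r^2$, $\sigma=2r\alpha$, and
$\zeta^2=\sigma-1-\alpha=(r-1)(2r^2-2r+1)/r^2$. Take
$$
P=\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
\La^*\La=\begin{bmatrix}1&\zeta&0\\ \zeta&\sigma-1&0\\0&0&0\end{bmatrix}.
$$
The upper block of $\La^*\La$ has trace $\sigma$ and determinant $\alpha$, so $\kappa(\La)=\kappa$.
The matrix $M=P+\La^*\La$ has eigenvalues $1/r\le1<r(1+\alpha)$, and $\ip{Mh}{h}=\|h\|^2$ on
$U=\mathrm{span}\{e_1,e_3\}$. Therefore $\la_1=r\la_2=r\la_U$ at $\tau=1/2$, and $\Gamma=r$.

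\step{The general bound.}
Let $P,P'$ be the orthogonal projectors with the same kernels as $R,\La$, and let
$\bar\kappa=\max\{\kappa(R),\kappa(\La)\}$. For each $\tau$, there are $c,d>0$ such that
$M=cP+dP'$ satisfies $M\preceq A_\tau\preceq\bar\kappa^2M$. The quotient $\|Qh\|^2/\|h\|_\tau^2$
thus lies between two multiples of $\|h\|^2/\ip{Mh}{h}$ whose ratio is $\kappa(Q)^2\bar\kappa^2$.
The bound follows from \eqref{Proj}.

\section{More Than Two Constraints: Proof of Theorem \ref{ThmK}}

The upper bound in \eqref{Sandwich} is part of Lemma~\ref{LemUp}. For the lower bound, we select
continuously in $a$ a point of $\{q_a=0\}$ whose image is far from a prospective center $z$.
A fixed-point argument, borrowed from the Gale--Nikaido--Debreu lemma \cite{Deb}, then shows that
one of the selected points nearly belongs to $\cC$.

Let $\rho>0$ satisfy $\rho^2<\inf_as(a)\la_K(a)$. For $0<\delta<1/K$, consider the compact convex
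set $\Sigma_\delta=\{a\in\Sigma:a_k\ge\delta\mbox{ for all }k\}$. For $a\in\Sigma_\delta$, define
operators on $Z$ by
$$
S_a=s(a)\,QA_a^{-1}Q^*,\qquad T_a=\varphi(S_a).
$$
Here $\varphi\ge0$ is smooth and compactly supported, vanishes on $(-\infty,\rho^2]$, and is
positive on $(\rho^2,\max_{a\in\Sigma_\delta}\|S_a\|]$. Then $T_a\succeq0$, and the spectral theorem
gives
\begin{equation}
\label{Spec}
\ip{S_aw}{w}\ge\rho^2\|w\|^2\ \mbox{ on }\ran(T_a),\qquad
\ip{S_aw}{w}\le\rho^2\|w\|^2\ \mbox{ on }\ker(T_a).
\end{equation}
The map $a\mapsto T_a$ is Lipschitz. This follows from Fourier inversion for $\varphi$ and from the
inequality $\|e^{itS}-e^{itS'}\|\le|t|\,\|S-S'\|$ for self-adjoint $S,S'$.

\step{Each $T_a$ has rank at least $K$.}
There is a $K$-dimensional $F\subseteq H$ such that $s(a)\|Qh\|^2>\rho^2\|h\|_a^2$ for all nonzero
$h\in F$. For $w=Qh$, the Cauchy--Schwarz inequality gives
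$\|w\|^4\le\ip{QA_a^{-1}Q^*w}{w}\,\|h\|_a^2$, whence $\ip{S_aw}{w}>\rho^2\|w\|^2$. By \eqref{Spec},
$T_a$ is injective on the $K$-dimensional space $Q(F)$.

\step{For a dense set of $z$, $T_a(Qf_a-z)\ne0$ on all of $\Sigma_\delta$.}
By the previous step and compactness, $\Sigma_\delta$ is covered by finitely many compact sets $X$,
each with a $K$-dimensional space $Z_X\subseteq Z$ such that $J_a:=T_a|_{Z_X}$ is injective for all
$a\in X$. The set
$$
B_X=\{z\in Z:\ T_a(Qf_a-z)=0\mbox{ for some }a\in X\}
$$
is closed. Fix $z\in Z$. If $u\in Z_X$ and $z+u\in B_X$, then
$u=(J_a^*J_a)^{-1}J_a^*T_a(Qf_a-z)$ for some $a\in X$. These vectors $u$ lie in a Lipschitz image of
a subset of $\bR^{K-1}$, which is a null set in $Z_X$. So $B_X$ has empty interior, and the finite
union of the $B_X$ is nowhere dense.

\step{The fixed-point argument.}
Take $z$ in this dense set, let $w_a=T_a(Qf_a-z)\ne0$, and define
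$$
x_a=f_a+\frac{s(a)\,A_a^{-1}Q^*w_a}{\ip{S_aw_a}{w_a}^{1/2}},\qquad a\in\Sigma_\delta .
$$
This point depends continuously on $a$. It satisfies $\|x_a-f_a\|_a^2=s(a)$, so $q_a(x_a)=0$.
By $T_a\succeq0$ and \eqref{Spec},
$$
\ip{Qx_a-z}{w_a}=\ip{Qf_a-z}{T_a(Qf_a-z)}+\ip{S_aw_a}{w_a}^{1/2}\ge\rho\|w_a\| ,
$$
and thus $\|Qx_a-z\|\ge\rho$.

Consider the map sending $a\in\Sigma_\delta$ to the Euclidean projection of $a+(q_k(x_a))_k$ onto
$\Sigma_\delta$. By Brouwer's theorem, it has a fixed point $\bar a$. Set $x=x_{\bar a}$. The
variational inequality for the projection gives $q_a(x)\le q_{\bar a}(x)=0$ for all
$a\in\Sigma_\delta$. At the $k$th vertex of $\Sigma_\delta$, this says that
$$
(1-K\delta)\,q_k(x)\le-\delta\sum_jq_j(x)\le\delta\sum_j\eps_j^2 .
$$
Hence $x\in\cC_{\delta'}$ with $\delta'=\delta\sum_j\eps_j^2/(1-K\delta)$. We have shown that
$\sup_{f\in\cC_{\delta'}}\|Qf-z\|\ge\rho$ for a dense set of $z$, and so for all $z$. Letting
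$\delta\to0$ and using Lemma~\ref{LemUp}, we obtain $\rad\ge\rho$. This proves \eqref{Sandwich},
which implies $\gamma/\rad^2\le\sup_a\la_1(a)/\la_K(a)$.

\step{The matching data.}
Assume that $\ran(Q^*)\subseteq\ran(R_k^*)$ for all $k$. Fix $\bar a\in\Sigma$ and
$\nu>\la_K(\bar a)$. The operator $A_{\bar a}^{-1}Q^*Q$ is self-adjoint for the inner product of
$\|\cdot\|_{\bar a}$. Its spectral subspace $E$ for $(\nu,\infty)$ has dimension at most $K-1$, so it
is spanned by eigenvectors with nonzero eigenvalues. Hence $A_{\bar a}(E)\subseteq\ran(Q^*)$.

If $Q$ has rank at least $K-1$, enlarge $A_{\bar a}(E)$ to a $(K-1)$-dimensional space
$T\subseteq\ran(Q^*)$. Then $\la_{T^\perp}(\bar a)\le\nu$. Otherwise take $T=\ran(Q^*)$, so that
$\la_{T^\perp}(\bar a)=0$. Choose $g_1,\dots,g_{K-1}$ spanning $T$ and define $g_K$ by
$\sum_k\bar a_kg_k=0$. Pick $y_k$ with $R_k^*y_k=-Lg_k$, and set $\eps_k^2=1+\|y_k\|^2$.
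Lemma~\ref{LemThin} applies with $f^L=0$ and shows that the supremum of $\gamma/\rad^2$ is at least
$\la_1(\bar a)/\nu$. Letting $\nu$ decrease to $\la_K(\bar a)$ completes the proof.

\section{Questions Left Open}

\begin{enumerate}
\item \emph{Is the injectivity of $Q$ needed in Theorem~\ref{ThmMain}(c)?}

Part (a) holds for every $Q$. We have not excluded that, for some noninjective $Q$, the relaxed
center is always correct although the relaxed radius is not.

\item \emph{For given $Q,R,\La$, what is the supremum of $\lwce(\wt z)/\rad$?}

It is at most $\sqrt\Gamma$. Our sharpness statements concern the value $\gamma$, and the actual
error of $\wt z$ can be smaller than $\gamma^{1/2}$.

\item \emph{What replaces $\la_U$ when $K\ge3$?}

Without the range condition, Theorem~\ref{ThmK} gives only an upper bound on the gap. For $K=2$,
Theorem~\ref{ThmMain} describes exactly how the kernels reduce it.
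\end{enumerate}

\end{document}
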